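# Listing the Positions of All Audiences in Value-Based Argumentation Frameworks without Monochromatic Cycles

Claude

*Autonomous unpublished manuscript*

Abstract

*In a finite Value-Based Argumentation Framework (VAF) without monochromatic cycles, each strict ranking of the values determines one preferred extension, which I call a position. Many rankings may share a position. I prove that the distinct positions can be listed with polynomial delay and in polynomial space, for any number of values and with no further restriction on the attacks. The same holds if the rankings must respect an agreed partial order, and if an argument may promote several values and is judged by the best of them.*

*Objective acceptance in these frameworks is co-NP-complete. By this result it can nevertheless be decided in polynomial time per position, and it is fixed-parameter tractable in the number of arguments on which rankings disagree. The linear dependence on the number of positions is optimal under the Strong Exponential Time Hypothesis. I also show that, unless P = NP, taking the best of a set of values is the only monotone Boolean rule for combining values that permits such a listing.*

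## 1. Introduction

People who disagree about what matters most often agree about what should be done. A committee weighing twelve values could rank them in nearly five hundred million ways, and yet the arguments before it may leave room for only a handful of conclusions. Someone who wishes to persuade the committee needs to know what that handful is. She would like to find it without going through the rankings, and to be sure that she has missed nothing.

The Value-Based Argumentation Frameworks (*VAFs*) of Bench-Capon (2002) make this wish precise. They attach values to the arguments of a framework in the sense of Dung (1995), and an attack fails if its target has the more important value. Provided that no cycle of attacks stays within one value, each ranking, or *audience*, has a unique preferred extension that is easily computed. I call this its *position*. Bench-Capon's central discovery was that an attacked argument can belong to every position, and so be *objectively acceptable*. He analysed the case of two values by means of chains of arguments. He left frameworks with more values for further work, noting that in them an argument may also be forced by a partial agreement on the ranking.

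Later work showed why this case is difficult. Acceptance by some audience is NP-complete and acceptance by all is co-NP-complete (Dunne and Bench-Capon 2004). This remains so for trees (Dunne 2007), and when each value has at most two arguments (Kim et al 2011). Progress has come from structural restrictions (Kim et al 2011), from using the graph of attacks between values to reduce the number of audiences examined (Dunne 2010), and from search methods assessed by experiment (Nofal et al 2012). To my knowledge, no general method was known whose running time is polynomial in the size of the framework and the number of its positions.

In this paper I give one. *The positions of any finite VAF without monochromatic cycles can be listed with polynomial delay and in polynomial space.* The audiences may be confined to those that extend a given partial order, and arguments may have several values, of which the best counts. Objective acceptance can therefore be hard only where audiences really do reach many different conclusions. Standard frameworks behave differently. There it is NP-complete to decide whether a non-empty preferred extension exists (Dimopoulos and Torres 1996), so no comparable listing is possible unless P = NP (see also Kröll et al 2017).

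Some special cases are known under other names. Suppose that attacks are symmetric and each argument has its own value. The positions are then the maximal independent sets of a graph, which Tsukiyama et al (1977) list with polynomial delay. With a partial order added they are the completion-optimal repairs of a conflict graph, whose enumeration is studied by Livshits and Kimelfeld (2017). In these cases a value has just two states. In a general *VAF* it may have exponentially many, and moving it in the ranking can change the state of every value below it.

My proof follows the plan of *proximity search* (Conte et al 2019), which connects the solutions of a problem by polynomially many moves from each. The space bound adapts the *canonical path reconstruction* of Brosse et al (2021). The main new ingredient is a set of moves for *VAFs*, together with the proof that they suffice (Property 9).

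Section 2 gives the definitions and Section 3 proves the listing theorem. Section 4 illustrates it on a polychromatic cycle. Section 5 shows where the result stops, and Section 6 concludes.

## 2. Frameworks, Audiences and Positions

I allow an argument to promote several values, a possibility studied by Kaci and van der Torre (2008).

**Definition 1**: A *VAF* consists of a finite set $AR$ of arguments, a binary relation *attacks* on $AR$, a finite set $V$ of values, and a non-empty set $val(a)\subseteq V$ for each argument $a$. It is *ordinary* if each $val(a)$ has one member. For $U\subseteq V$ put
$$A(U)=\{a\in AR : val(a)\cap U\neq\emptyset\},$$
and write $A(v)$ for $A(\{v\})$. A *monochromatic cycle* is a directed cycle of attacks, possibly a self-attack, that lies within some $A(v)$.

**All *VAFs* below are assumed to have no monochromatic cycles.** This is the standard assumption in the literature. I write $n=|AR|$ and $k=|V|$, and "polynomial" or *poly* means polynomial in $n+k$.

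**Definition 2**: An *agreement* is a strict partial order $\rhd$ on $V$, possibly empty. An *audience* is a listing $\pi=v_1\ldots v_k$ of $V$, most important first, in which $u$ precedes $v$ whenever $u\rhd v$. The *rank* of an argument $a$ is the least $i$ with $v_i\in val(a)$. An argument $b$ *defeats* $a$ if $b$ attacks $a$ and $rank(b)\le rank(a)$.

For ordinary *VAFs* this is Bench-Capon's notion of defeat. All members of a cycle of defeats would have the same rank $i$, and so would lie in $A(v_i)$. Defeat is therefore acyclic, and there is exactly one set $E(\pi)$ such that
$$a\in E(\pi)\iff\text{no member of }E(\pi)\text{ defeats }a. \tag{1}$$
This is the unique preferred extension for $\pi$. It is computed in polynomial time by taking the arguments in a topological order of the defeat relation.

**Definition 3**: A *position* is a set of the form $E(\pi)$, and $N$ is the number of distinct positions. An argument is *objectively acceptable* if it lies in every position, *subjectively acceptable* if it lies in at least one, and *indefensible* if it lies in none. It is *contested* if it lies in some but not all.

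These notions are relative to the agreement, which is part of the input. The empty agreement gives the usual ones.

We shall build audiences one value at a time. Fix a numbering of the values and of the arguments. The words "least" and "lexicographic" refer to this numbering, which is also used to make every free choice in an algorithm. Where convenient, I identify a word with its set of letters.

**Definition 4**: An *opening* is a prefix of an audience, possibly empty or complete. It *fits* a position $S$ if it is a prefix of some audience $\pi$ with $E(\pi)=S$. The *completion* $\alpha^*$ of an opening $\alpha$ is the lexicographically first audience beginning with $\alpha$.

A word without repetitions is an opening just when each letter $v$ is preceded by every $u\rhd v$. The completion is thus found by repeatedly appending the least value permitted.

An opening $\alpha$ fixes the ranks of the arguments in $A(\alpha)$, and all their defeaters lie in $A(\alpha)$. Hence $E(\pi)\cap A(\alpha)$ is the same for every audience $\pi$ beginning with $\alpha$. Call this set $E(\alpha)$. If $\alpha v$ is an opening, then $E(\alpha v)\cap A(\alpha)=E(\alpha)$, and
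$$\text{for } a\in A(v)\setminus A(\alpha):\qquad a\in E(\alpha v)\iff a\text{ has no attacker in }E(\alpha v). \tag{2}$$
Since attacks within $A(v)$ are acyclic, this determines $E(\alpha v)$ from $v$, the set of letters of $\alpha$, and $E(\alpha)$. So two openings with the same letters and the same accepted arguments are *interchangeable*: they have the same continuations, and each continuation gives the same result for both.

Finally, (1) shows that if $\mu$ fits $S$, then
$$\begin{gathered}E(\mu)=S\cap A(\mu),\\ \text{every member of }A(\mu)\setminus S\text{ has an attacker in }E(\mu),\\ \text{no member of }S\setminus A(\mu)\text{ has an attacker in }E(\mu).\end{gathered} \tag{3}$$

## 3. Properties of Positions

I begin by describing the audiences that hold a given position. Bench-Capon et al (2007) showed, for ordinary *VAFs*, that an audience for a given position can be recovered in polynomial time. Properties 6 and 7 put this fact in the form needed here. In the language of Korte et al (1991), they say that the openings which fit a position form an antimatroid.

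**Definition 5**: Let $S\subseteq AR$, $U\subseteq V$ and $v\notin U$. Then $v$ is *ready for $S$ after $U$* if:

(i) every $u\rhd v$ belongs to $U$;

(ii) every member of $A(v)\setminus S$ has an attacker in $S\cap A(U\cup\{v\})$;

(iii) every member of $S$ with an attacker in $S\cap A(v)$ belongs to $A(U)$.

Readiness is *monotone*: if $v$ is ready after $U$, it is ready after any larger set that omits $v$.

**Property 6**: *A listing $\pi=v_1\ldots v_k$ of $V$ is an audience with $E(\pi)=S$ if and only if each $v_i$ is ready for $S$ after $\{v_1,\ldots,v_{i-1}\}$.*

**Proof:** Condition (i), taken for all $i$, says that $\pi$ is an audience. Suppose that $E(\pi)=S$. A member of $A(v_i)\setminus S$ has rank at most $i$, and so has a defeater in $S$ of rank at most $i$. This gives (ii). If $b\in S\cap A(v_i)$ attacks $c\in S$, the attack must fail, so $rank(c)<rank(b)\le i$. This gives (iii).

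Conversely, (ii) with $i=rank(a)$ shows that each $a\notin S$ is defeated by a member of $S$. Condition (iii) with $i=rank(b)$ shows that no $b\in S$ defeats a member of $S$. Thus $S$ satisfies (1). ∎

**Property 7**: *Let $S$ be a position and let $Z\subseteq V$.*

(a) *A word without repetitions fits $S$ if and only if each letter is ready for $S$ after the letters before it.*

(b) *Among the words that fit $S$ and avoid $Z$, all those that cannot be extended have the same set of letters, denoted $M(S,Z)$.*

(c) *The lexicographically first audience with position $S$, denoted $rep(S)$, is obtained by always appending the least ready value.*

**Proof:** For (a), necessity is Property 6. For sufficiency, take any audience $\pi$ with position $S$, and append the missing values in the order they have in $\pi$. Each is then preceded by at least the values that precede it in $\pi$, and so is ready by monotonicity. Property 6 now applies.

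For (b), let $\mu$ and $\beta$ fit $S$ and avoid $Z$. If $\beta$ has a letter outside $\mu$, the first such letter is ready after $\mu$, and so $\mu$ can be extended. Hence a word that cannot be extended contains the letters of all the others.

Part (c) follows from (a). ∎

Thus $M(S,Z)$ and $rep(S)$ can be computed greedily in polynomial time. Moreover, any word that fits $S$ and avoids $Z$ extends to one that fits $S$ and has the letters $M(S,Z)$.

We can now define a move between positions. It keeps as much of a position as can be reached without certain values, and then lets a chosen value come next.

**Definition 8**: Let $S$ be a position, $v$ a value and $a$ an argument. Let $Z$ be one of the two sets
$$val(a)\qquad\text{and}\qquad\bigcup\{val(b): b\in S,\ b\text{ attacks }a\}.$$
Let $\mu$ be a word that fits $S$ and has the letters $M(S,Z\cup\{v\})$. If $\mu v$ is an opening, the position $E((\mu v)^*)$ is a *revision* of $S$.

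By (3), all choices of $\mu$ are interchangeable, so the revision depends only on $S$, $v$ and $Z$. A position therefore has at most $2nk$ revisions, and they can all be computed in polynomial time.

A position may be fitted by exponentially many openings, and appending $v$ to them may give exponentially many results. The next property shows that revisions nevertheless reach every one of these results.

**Property 9**: *Suppose that $\alpha$ fits a position $S$ and that $\alpha v$ is an opening. Then one can compute in polynomial time a sequence $S=S_0,S_1,\ldots,S_t$, with $t\le 2n$, in which each term is a revision of the one before, $\alpha$ fits every term, and $\alpha v$ fits $S_t$.*

**Proof:** Put $T=E(\alpha v)\cap A(v)$, so that $E(\alpha v)=E(\alpha)\cup T$. List $A(v)$ as $a_1,\ldots,a_h$ so that attacks within it go from lower to higher indices. Say that a set is *correct* at $a\in A(v)$ if it contains $a$ exactly when $T$ does.

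Let $S$ denote the current position. At each step I choose a set $Z$, as in Definition 8, which $\alpha$ avoids. The word $\mu$ of that definition can then be chosen to begin with $\alpha$. As $\alpha v$ is an opening, so is $\mu v$. The revision $S'=E((\mu v)^*)$ therefore exists, and $\alpha$ fits it. It remains to choose $Z$ so as to make progress.

For such a word $\mu$, call $a\in A(v)$ *safe* if one of the following holds:

- $a\in A(\mu)$ and $S$ is correct at $a$;
- $a\notin A(\mu)$ and $a\notin T$;
- $a\notin A(\mu)$ and $a$ has no attacker in $E(\mu)$.

By the last line of (3), every argument at which $S$ is correct is safe.

*Claim: if $a_1,\ldots,a_j$ are safe, then $S'$ is correct at all of them.*

We use induction on $i\le j$. If $a_i\in A(\mu)$, it has the same status in $S'$ as in $S$, and this is correct. Otherwise $a_i$ lies outside both $A(\mu)$ and $A(\alpha)$. Put $T_i=T\cap\{a_1,\ldots,a_{i-1}\}$. By (2) and the induction hypothesis,
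$$\begin{aligned}a_i\in T&\iff a_i\text{ has no attacker in }E(\alpha)\cup T_i,\\ a_i\in S'&\iff a_i\text{ has no attacker in }E(\mu)\cup T_i.\end{aligned}$$
Since $E(\alpha)\subseteq E(\mu)$, membership of $S'$ implies membership of $T$. Conversely, if $a_i\in T$, then safety says that it has no attacker in $E(\mu)$, and so $a_i\in S'$. This proves the claim.

*First stage: correcting the arguments of $v$.* Suppose that $S\cap A(v)\ne T$, and let $a=a_j$ be the first argument at which $S$ is not correct. Both $S$ and $E(\alpha v)$ meet $A(\alpha)$ in $E(\alpha)$, so $a\notin A(\alpha)$.

If $a\in S\setminus T$, take $Z=val(a)$, which $\alpha$ avoids. Then $a\notin A(\mu)$, so $a$ is safe.

If $a\in T\setminus S$, let $Z$ consist of the values of the attackers of $a$ in $S$. By (2), $a$ has no attacker in $E(\alpha)=S\cap A(\alpha)$, so $\alpha$ avoids $Z$. Since $\mu$ avoids $Z$, the argument $a$ has no attacker in $E(\mu)=S\cap A(\mu)$. The middle line of (3) then gives $a\notin A(\mu)$. So $a$ is again safe.

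In either case $a_1,\ldots,a_j$ are safe, and by the claim $S'$ is correct at all of them. After at most $n$ revisions we have $S\cap A(v)=T$.

*Second stage: removing the obstacles to $v$.* Now suppose that $S\cap A(v)=T$, and put
$$B(S)=\{c\in S\setminus A(\alpha): c\text{ has an attacker in }T\}.$$
If this set has a member $c$, take $Z=val(c)$, which $\alpha$ avoids. Every member of $A(v)$ is safe, so $S'\cap A(v)=T$. Since $\mu v$ fits $S'$, condition (iii) of readiness gives
$$B(S')\subseteq S'\cap A(\mu)=E(\mu)\subseteq S.$$
Also $c\notin A(\mu)$. Hence $B(S')\subseteq B(S)\setminus\{c\}$, and after at most $n$ further revisions $B(S)$ is empty.

At that point $v$ is ready for $S$ after $\alpha$. Condition (i) holds because $\alpha v$ is an opening, and (iii) holds because $B(S)$ is empty. For (ii), each member of $A(v)\setminus S=A(v)\setminus T$ has an attacker in $E(\alpha v)=E(\alpha)\cup T$, which is contained in $S\cap A(\alpha v)$. By Property 7(a), $\alpha v$ fits $S$. ∎

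This gives a criterion for objective acceptance with any number of values.

**Property 10**: *Any position can be reached from any other by at most $2nk$ revisions. Hence an argument is objectively acceptable if and only if it belongs to every member of some non-empty family of positions that is closed under revision.*

**Proof:** Let the target be $E(v_1\ldots v_k)$. The empty word fits the starting position. Apply Property 9 with $\alpha=v_1\ldots v_{i-1}$ and $v=v_i$, for $i=1,\ldots,k$. The whole audience fits the position reached, which is therefore the target. So the only non-empty family closed under revision is the family of all positions. ∎

We could now list the positions by following revisions and remembering those already seen. To dispense with this memory, I arrange them in a tree. Its *root* is the position of the lexicographically first audience.

**Definition 11**: A *branch* of a position $S$ is a position $E((\beta w)^*)$, where $\beta$ is a prefix of $rep(S)$, $w$ is a value, and $\beta w$ is an opening. A *successor* of $S$ is a branch of $S$ or a branch of a revision of $S$.

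There are at most $(2nk+1)k^2$ successors, and they can be computed in polynomial time. The lexicographic comparison that ends the next proof follows Lemma 12 of Brosse et al (2021).

**Property 12**: *There is a polynomial-time function that assigns to each position $S$ other than the root a position $parent(S)$, such that $S$ is a successor of $parent(S)$ and $rep(parent(S))$ lexicographically precedes $rep(S)$.*

**Proof:** Let $\pi=rep(S)$, and take the shortest prefix of $\pi$ whose completion is $\pi$. It is not empty, because $S$ is not the root. Write it as $\beta w$. Then $\beta^*\neq\pi$, so $\beta^*$ precedes $\pi$. Put $S_0=E(\beta^*)$. Then $\beta$ fits $S_0$, and $rep(S_0)$ precedes $\pi$.

Apply Property 9 repeatedly, extending $\beta$ to $\pi$ one letter at a time. This gives a sequence of revisions $S_0,\ldots,S_t=S$, all fitted by $\beta$. Let $j$ be least such that $rep(S_j)$ begins with $\beta$. Such an index exists, since $rep(S_t)=\pi$. The position $S=E((\beta w)^*)$ is a branch of $S_j$.

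If $j=0$, let the parent be $S_0$. Otherwise let it be $S_{j-1}$, so that $S$ is a branch of one of its revisions. Some audience with position $S_{j-1}$ begins with $\beta$, but the first such audience does not. So $rep(S_{j-1})$ has a smaller letter than $\beta$ at the first place where they differ, and it therefore precedes $\pi$. ∎

Following parents must lead to the root, so they define a tree on all the positions. The children of $S$ are its successors $S'$, other than the root, with $parent(S')=S$. We can compute them in polynomial time, discard repetitions, and order them by $rep$. The following is a reverse search (Avis and Fukuda 1996) with alternating output (Uno 2003).

**Algorithm 13**: *POSITIONS.* Begin by entering the root.

1) *On entering $S$:* if its depth is even, output $S$ and $rep(S)$. Then enter its first child, or leave $S$ if it has none.
2) *On leaving $S$:* if its depth is odd, output $S$ and $rep(S)$. Then halt if $S$ is the root. Otherwise enter the next child of $parent(S)$, or leave $parent(S)$ if there is none.

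**Theorem 14**: *For every finite VAF without monochromatic cycles and every agreement, Algorithm 13 outputs each position exactly once, with an audience that holds it. It uses polynomial space. It takes polynomial time before the first output, between consecutive outputs, and after the last.*

**Proof:** The algorithm traverses the tree depth first. Each position is entered once and left once, and is output on exactly one of these occasions. The next event can be computed in polynomial time from the current one. Between events we need store only the current position, the kind of event, and the parity of the depth.

Two consecutive events are either of the same kind at adjacent depths, or of different kinds at the same depth. In both cases one of them produces an output, and this bounds the delay. ∎

**Property 15**: *For a finite VAF without monochromatic cycles, under any agreement, all arguments can be classified as objectively acceptable, contested or indefensible in polynomial space and in time $N\cdot poly$. In particular the time is at most:*

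(a) *$2^s\cdot poly$, where $s$ is the number of contested arguments;*

(b) *$(n+1)^d\cdot poly$, if any two positions differ on at most $d$ arguments.*

*None of $N$, $s$ and $d$ need be known in advance.*

**Proof:** Run Algorithm 13, keeping the union and the intersection of the positions output. A position is determined by its contested arguments, so $N\le 2^s$. It is also determined by its symmetric difference with the root, which gives (b). ∎

The theorem has uses outside argumentation. Suppose that agents choose in turn, each taking the first bundle on her list that is still available. Make each agent a value, with one argument for each bundle on her list. Let each bundle attack those later on the same list, and let overlapping bundles of different agents attack each other. The positions are exactly the outcomes of the different orders of choosing, so these too can be listed with polynomial delay and space. When the bundles are single objects, the outcomes are the Pareto optimal matchings (Abdulkadiroğlu and Sönmez 1998).

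## 4. An Example with Many Values

Bench-Capon (2002) used a cycle of seven arguments and three values to show that his rules for two values do not carry over. Here is the same cycle with any number $k\ge3$ of values:
$$r_1\to r_2\to r_3\to x_1\to y_1\to\cdots\to x_{k-1}\to y_{k-1}\to r_1.$$
The arguments $r_1,r_2,r_3$ have the value $v_0$, and $x_i,y_i$ have the value $v_i$. The agreement is empty.

The argument $y_i$ is accepted just when $x_i$ is defeated. This happens just when $v_{i-1}$ precedes $v_i$ and the attacker of $x_i$ is accepted. So accepting $y_i$ requires $v_0,v_1,\ldots,v_i$ to occur in that order. In particular an accepted $y_{k-1}$ never defeats $r_1$, and so $r_1$ and $r_3$ are objectively acceptable. The condition on $y_i$ is therefore also sufficient, and the positions are
$$S_j=\{r_1,r_3,\ y_1,\ldots,y_j,\ x_{j+1},\ldots,x_{k-1}\},\qquad 0\le j\le k-1.$$

There are $k!$ audiences. They give $2^k-2$ different defeat relations, since the successful attacks between values can be any non-empty proper subset of the $k$ such attacks. Even a method that examined each defeat relation only once would thus take exponential time. But there are only $k$ positions, and Algorithm 13 finishes in polynomial time.

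To see revisions at work, take $k=3$ and call $v_0,v_1,v_2$ red, green and blue. Start from $S_1=\{r_1,r_3,y_1,x_2\}$. Red and blue are ready at once. Green must wait for red, which is needed to defeat $x_1$. It must also wait for blue, since otherwise $y_1$ would defeat $x_2$.

Suppose first that we want green to come directly after the opening *blue*. Then $T=\{x_1\}$, and $S_1$ is incorrect at $x_1$. The first stage of Property 9 withholds red, the value of the attacker $r_3$. The resulting audience is blue, green, red, and its position is $S_0$.

Suppose instead that we want green directly after the opening *red*. Then $T=\{y_1\}$, so $S_1$ is already correct, but $x_2$ is an obstacle. The second stage withholds blue. The resulting audience is red, green, blue, and its position is $S_2$.

## 5. Limits of the Result

The assumption about cycles cannot be dropped if positions are to be preferred extensions. With one value and arbitrary cycles we recover standard frameworks, and with them the hardness result recalled in Section 1.

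Nor is the dependence on $N$ likely to be improved. Consider formulae in conjunctive normal form with $q$ variables and $m$ clauses. The Strong Exponential Time Hypothesis (SETH) implies that for no $\varepsilon>0$ can their satisfiability be decided in time $2^{(1-\varepsilon)q}(q+m)^{O(1)}$ (Impagliazzo and Paturi 2001). The Exponential Time Hypothesis (ETH) implies that it cannot be decided in time $2^{o(q+m)}$ (Impagliazzo et al 2001).

**Property 16**: *Even for ordinary VAFs with acyclic attacks and the empty agreement, objective acceptance cannot be decided in time $N^{1-\varepsilon}\cdot poly$ for any $\varepsilon>0$ under SETH, nor in time $2^{o(s)}\cdot poly$ under ETH.*

**Proof:** Take values $r,u_1,\ldots,u_q$. For each variable $i$ take a chain $t_i\to f_i\to g_i$, where $t_i$ has value $u_i$. All other arguments have value $r$. For each clause take an argument $c_j$, attacked by $g_i$ if variable $i$ occurs positively in it and by $f_i$ if it occurs negatively. Let every $c_j$ attack $x$, and let $x$ attack $x'$.

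Regard variable $i$ as true when $u_i$ precedes $r$. Then $g_i$ is accepted just when the variable is true, $f_i$ just when it is false, and $c_j$ just when its clause is false. So $x'$ is objectively acceptable just when the formula is unsatisfiable. Positions correspond to assignments, so $N=2^q$. Also $s\le 2q+m+2$. ∎

Finally, an argument with several values might be judged by something other than the best of them. We might take the worst, on the ground that an argument is as strong as its weakest link, or we might take the median. The following definition covers all three choices.

**Definition 17**: A *rule* is a non-constant monotone Boolean function $f$. An argument *governed by $f$* carries a distinct value for each input of $f$. Its rank is the least $i$ such that $f$ is true when the true inputs are those whose values are among the first $i$ of the audience. In an *$f$-framework* each argument either has a single value or is governed by $f$, and no cycle of attacks consists of arguments that carry a common value.

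Defeat is defined from rank as before. It is still acyclic, because every argument of rank $i$ carries the $i$th value. Disjunction selects the best value, conjunction the worst, and majority the median.

**Theorem 18**: *Fix a rule $f$.*

(a) *If $f$ is a disjunction of some of its inputs, the positions of $f$-frameworks can be listed with polynomial delay and space.*

(b) *Otherwise subjective acceptance is NP-hard and objective acceptance is co-NP-hard, even for $f$-frameworks with acyclic attacks, the empty agreement and at most $n$ positions. Hence, unless P = NP, the positions cannot be listed in time polynomial in $n$, $k$ and $N$.*

**Proof:** For (a), remove from each argument the values on which its rank does not depend, and apply Theorem 14.

For (b), $f$ has a minimal true set $J$ of inputs with $|J|\ge2$, since otherwise it would be a disjunction. Single out two inputs in $J$. Introduce an *early* value for each other input in $J$, and a *late* value for each input outside $J$.

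Given a formula in conjunctive normal form, introduce also a value for each of the two literals of every variable, and one further value $r$. Let $D_1,\ldots,D_m$ consist of the clauses, regarded as sets of values, together with a singleton for each early value. The arguments are:

- $t_w$, with the single value $w$, for each value $w\ne r$;
- $b_i$ for each variable $i$, governed by $f$, with the two literals of that variable on the chosen inputs and the early and late values on the others;
- $c_1,\ldots,c_m$, $x$ and $x'$, with the single value $r$.

Let $t_w$ attack $c_j$ when $w\in D_j$, and let $c_j$ attack $c_l$ when $j<l$. Let $x$ be attacked by every $c_j$, by every $b_i$, and by $t_w$ for every late $w$. Let $x$ attack $x'$. These attacks are acyclic.

Every $t_w$ and $b_i$ is unattacked, and so lies in every position. A position contains at most one $c_j$. It contains exactly one of $x$ and $x'$, and this is $x'$ if it contains some $c_j$. Hence $N\le m+2\le n$.

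Let $U$ be the set of values that precede $r$. All the $c_j$ are rejected just when $U$ meets every $D_j$, since the first $D_j$ missed by $U$ gives an accepted $c_j$. Acceptance of $x$ therefore requires $U$ to meet every clause and to contain every early value. It also requires $U$ to contain no late value. Under these conditions the minimality of $J$ shows that $b_i$ defeats $x$ just when $U$ contains both literals of variable $i$.

So $x$ is accepted exactly when $U$ consists of the early values and a consistent set of literals that meets every clause. Such an audience exists just when the formula is satisfiable, and $x'$ is objectively acceptable just when it is not. Since $N\le n$, a listing in time polynomial in $n$, $k$ and $N$ would decide this in polynomial time. ∎

## 6. Concluding Remarks

It was known from the outset that, in the absence of monochromatic cycles, values make a dispute easy to resolve for any one audience. I have shown that they also make it easy to survey across all audiences, at a polynomial cost for each distinct conclusion. The survey finds which arguments are forced, either outright or by a partial agreement on values. For every argument that is not forced, it supplies an audience that rejects it.

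This also bears on strategy. Adding a new, unattacked argument creates no cycle. The exact effect of such a move can therefore be found, for any number of values, in polynomial time per position of the extended framework.

Theorem 18 shows that having few positions does not in itself make a dispute easy. If arguments are judged by their worst value, acceptance remains intractable with no more positions than arguments. It is the way in which *VAFs* turn values into defeats that makes the survey possible.

One question I leave open concerns monochromatic cycles. When they are allowed, each audience still has a unique grounded extension. I do not know whether the distinct grounded extensions can be listed with polynomial delay.
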